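\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\ov}{\overline}

\begin{document}

\begin{center}
{\LARGE A Short Proof of the\\[4pt] Longitudinal Proximal G-formula}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\textbf{Abstract}
\end{center}

\noindent When time-varying confounders are seen only through proxies, the
mean outcome under a treatment regime may still be recovered by solving a
sequence of integral equations. This is the \textit{longitudinal proximal
g-formula} of Tchetgen Tchetgen, Ying, Cui, Shi and Miao. We prove it, with
all of its conditional versions and for any length of follow-up, from one
chain of three equalities. The chain shows that the errors made by the bridge
functions solve a homogeneous triangular system, and completeness leaves zero
as the only solution. The argument never conditions a bridge function on the
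confounders of another visit. This removes the central steps of the original
proof, along with the part of the independence assumption that those steps
required.

\section{Introduction}

Robins' g-formula$^{1}$ identifies the joint effect of a sequence of
treatments if the confounders of every treatment decision are recorded. Often
only noisy indicators of them are available. For a single treatment, Miao,
Geng and Tchetgen Tchetgen$^{2}$ showed that two suitable proxies are enough.
Tchetgen Tchetgen et al.$^{3}$ extended this to time-varying treatments in
their Result~1 and its generalization in their Appendix. That extension is the
theorem proved here. It underlies the semiparametric theory of Ying et
al.$^{4}$, and has counterparts for dynamic regimes$^{5,6}$ and general causal
graphs$^{7}$.

The difficulty of the longitudinal case is that each integral equation
contains two bridge functions, $H_j$ and $H_{j+1}$, whose proxies are valid
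given different sets of unmeasured confounders. The original proof$^{3}$
conditions both functions on the later set, and must then remove and restore
the treatment proxies in order to use the induction hypothesis. Zhang and
Tchetgen Tchetgen$^{5}$, who study joint counterfactual laws, condition both
on the earlier set and obtain a second, latent system of integral equations.
They impose a further independence across visits, which Gao et al.$^{6}$ later
removed.

We do not bring the two functions under a common set of confounders at all.
With $Y_{\ov a}$ the potential outcome of interest, we write
\[
H_{j+1}-H_j=(Y_{\ov a}-H_j)-(Y_{\ov a}-H_{j+1})
\]
and regress each bracket on the confounders of its own visit. Call these
regressions $b_j$ and $b_{j+1}$, the \textit{latent errors}. The theorem says
that they vanish. To see why they do, take two visits, with treatments $A$,
treatment proxies $Z$ and no other covariates. The two integral equations
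become
\begin{align*}
E\{b_1\mid Z(0),Z(1),A(0)=a(0),A(1)=a(1)\}&=0,\\
E\{b_0-b_1\mid Z(0),A(0)=a(0)\}&=0.
\end{align*}
Completeness gives $b_1=0$ from the first line, and then $b_0=0$ from the
second.

Section 2 fixes notation. Section 3 states the theorem and compares the proof
with the original one, and Section 4 is a brief discussion. The proof, which
uses nothing beyond elementary properties of conditional expectation, opens
the Appendix.

\section{Notation and definitions}

At visits $j=0,\ldots,J-1$ one records covariates $X(j)$, a treatment-inducing
proxy $Z(j)$, an outcome-inducing proxy $W(j)$ and a treatment $A(j)$. The
confounders $U(j)$ are not recorded. The outcome $Y$ is measured at visit $J$.
An overbar denotes a history, as in $\ov A(j)=(A(0),\ldots,A(j))$, and
$\ov A=\ov A(J-1)$. We fix a regime $\ov a$ and seek
$\beta(\ov a)=E(Y_{\ov a})$, assuming consistency:
\begin{equation}
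Y=Y_{\ov a}\quad\text{whenever }\ov A=\ov a. \label{cons}
\end{equation}

Let $P_j$ and $E_j$ denote probability and expectation given
$\ov A(j)=\ov a(j)$, that is, among subjects who follow the regime through
visit $j$. Thus $P_{-1}$ and $E_{-1}$ are unconditional. We abbreviate the
confounder history and the observed conditioning variables by
\[
S_j=(\ov U(j),\ov X(j)),\qquad O_j=(\ov Z(j),\ov X(j)).
\]
Variables may be discrete or continuous, and all expectations that appear are
taken to exist. For continuous treatments we follow the usual convention:
conditioning is by means of fixed densities, and the assumptions hold at the
value $\ov a$ under study.

\section{Proximal identification in longitudinal studies}

Tchetgen Tchetgen et al.$^{3}$ make three assumptions at each visit
$j=0,\ldots,J-1$. The first is that the proxies are valid:
\begin{equation}
(\ov Z(j),A(j))\ind(\ov W(j),Y_{\ov a})\mid S_j,\ \ov A(j-1)=\ov a(j-1).
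\label{ind}
\end{equation}
The second is completeness: for any function $\nu$,
\begin{equation}
E_j\{\nu(S_j)\mid O_j\}=0\quad\Longrightarrow\quad
\nu(S_j)=0\quad P_{j-1}\text{-almost surely}. \label{comp}
\end{equation}
They state it for functions of $\ov U(j)$ within a stratum $\ov x(j)$;
applying that statement to $\nu(\cdot,\ov x(j))$ in each stratum gives
(\ref{comp}). The third is that there are bridge functions
$H_j=h_j(\ov W(j),\ov a,\ov X(j))$ which, with $H_J=Y$, satisfy
\begin{equation}
E_j(H_{j+1}\mid O_j)=E_j(H_j\mid O_j). \label{bridge}
\end{equation}
These equations involve only the observed data. Their solutions need not be
unique.

\medskip
\noindent\underline{Result 1} (Tchetgen Tchetgen et al.$^{3}$): Let $J\geq1$
and assume (\ref{cons})--(\ref{comp}). Then every solution of (\ref{bridge})
satisfies, for $j=0,\ldots,J-1$,
\begin{align}
E\{Y_{\ov a}\mid \ov U(j),\ov X(j),\ov a(j-1)\}
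 &=E\{H_j\mid \ov U(j),\ov X(j),\ov a(j-1)\}, \label{latent}\\
E\{Y_{\ov a}\mid \ov X(j),\ov a(j-1)\}
 &=E\{H_j\mid \ov X(j),\ov a(j-1)\} \label{observed}
\end{align}
almost surely under $P_{j-1}$, and
\begin{equation}
\beta(\ov a)=E\{h_0(W(0),\ov a,X(0))\}. \label{gform}
\end{equation}

This is the general statement in their Appendix. For $J=2$ it gives the five
identities of their Result~1, since the variable written $Y_{a(1)}$ there
equals $Y_{\ov a}$ when $A(0)=a(0)$. For $J=1$ it gives the point exposure
formula$^{2}$, which the proof does not assume.

\medskip
\noindent\textbf{Remark 1.} Two points of reading deserve mention. First, the
bridge equations are printed in the source with the whole of $\ov a$ in the
conditioning event. Its proof conditions on $\ov a(j)$ only, as do
(\ref{bridge}) and the restatement by Ying et al.$^{4}$ Second, the conclusion
$\nu=0$ of completeness must cover all subjects who reach visit $j$ on the
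regime, which is why $P_{j-1}$ appears in (\ref{comp}). If it is assumed only
under $P_j$, then (\ref{comp}) follows from positivity,
$f\{a(j)\mid S_j,\ov a(j-1)\}>0$, a form of which Ying et al.\ make explicit.
Neither reading weakens the theorem: Examples 1 and 2 in the Appendix show
that it is false otherwise.

\medskip
\noindent\textbf{Remark 2.} The original proof treats the last visit
separately and then takes six implications to go back one visit. It conditions
$H_{j+1}-H_j$ on the confounders and treatment of visit $j+1$, removes
$\ov Z(j)$ from that conditioning, exchanges $H_{j+1}$ for a potential
outcome, restores $\ov Z(j)$, averages out visit $j+1$, and applies
completeness. Because $H_j$ is carried through the removal and restoration,
the old proxies $\ov W(j)$ must still be valid at visit $j+1$.

The present proof has no such steps, and it uses the assumption at visit $j+1$
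only for the residual $Y_{\ov a}-H_{j+1}$. It therefore applies word for word
when $\ov W(j)$ and $\ov U(j)$ are replaced throughout by any vectors chosen
separately at each visit, such as $W(j)$ and $U(j)$. An outcome proxy may then
influence later treatment. Example~3 is a case of this kind, in which the
equality used to remove $\ov Z(j)$ is false. So the omitted steps are not
implicit in our argument. Visit-specific proxies are themselves familiar from
Markov models$^{8-10}$.

\section{Discussion}

In terms of the latent errors, the bridge equations form a homogeneous
triangular system, and completeness says that its diagonal operators are
injective. Identification amounts to back substitution in this system.

The tools are inherited. Using completeness to pass from an observed moment
equation to a latent one is the idea of Miao et al.$^{2}$ Backward recursion
and the residual $Y_{\ov a}-H_j$ both occur in the original proof$^{3}$, and
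propagating errors backward is a standard device in dynamic programming. What
we add is to split each bridge equation into two residuals before conditioning
on anything unmeasured. Our step-by-step comparison is with the 2020 version
of the source; it does not cover the proof in the journal version or the
supplementary proofs of later papers$^{4-7,10}$.

\begin{center}
\bigskip{\Large Appendix}
\end{center}

\noindent\underline{Proof of Result 1}: Put $R_j=Y_{\ov a}-H_j$ for
$j\leq J$. Define the latent errors by $b_j=E_{j-1}(R_j\mid S_j)$ for $j<J$,
and $b_J=0$. For $j<J$, the residual $R_j$ is a function of
$(\ov W(j),Y_{\ov a},S_j)$, so (\ref{ind}) gives
\begin{equation}
b_j=E_{j-1}\{R_j\mid S_j,O_j,A(j)\}. \label{b}
\end{equation}
Consequently
\begin{equation}
E_j(b_j\mid O_j)=E_j(R_j\mid O_j)=E_j(R_{j+1}\mid O_j)=E_j(b_{j+1}\mid O_j).
\label{chain}
\end{equation}
The first equality is (\ref{b}) at $A(j)=a(j)$, averaged given $O_j$. The
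second is (\ref{bridge}). The third is (\ref{b}) for visit $j+1$, averaged
given $O_j$, which is part of $O_{j+1}$; if $j+1=J$, both of its sides are
zero by (\ref{cons}).

If $b_{j+1}=0$ almost surely under $P_j$, then (\ref{chain}) and (\ref{comp})
give $b_j=0$ almost surely under $P_{j-1}$, because $b_j$ is a function of
$S_j$. As $b_J=0$, every $b_j$ vanishes, which is (\ref{latent}). Averaging
over $\ov U(j)$ gives (\ref{observed}), and averaging the case $j=0$ over
$X(0)$ gives (\ref{gform}). \hfill$\square$

\bigskip
\noindent The following examples support Remarks 1 and 2 and are not part of
the proof. In each, treatments are binary, the regime sets every treatment to
$1$, and variables not mentioned are constant.

\medskip
\noindent\underline{Example 1 (conditioning on future treatment)}: Let $J=2$.
Let $A(0)$ and $X(1)$ be independent Bernoulli$(1/2)$ variables, let
\[
\Pr\{A(1)=1\mid A(0),X(1)\}=\{1+2X(1)\}/4,
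\]
and let every potential outcome equal $X(1)$. Then
(\ref{cons})--(\ref{comp}) hold, and $H_1=X(1)$ solves the last bridge
equation. If the equation for $H_0$ were conditioned on both treatments, its
solution would be $H_0=E\{X(1)\mid\ov A=\ov a\}=3/4$, whereas
$\beta(\ov a)=1/2$.

\medskip
\noindent\underline{Example 2 (completeness among the treated only)}: Let
$J=1$, let $A(0)=U(0)$ be Bernoulli$(1/2)$, and let both potential outcomes
equal $U(0)$. Then (\ref{cons}) and (\ref{ind}) hold. Among the treated $U(0)$
is constant, so (\ref{comp}) holds with $P_0$ in place of $P_{-1}$. The
function $H_0=1$ solves (\ref{bridge}), whereas $\beta(\ov a)=1/2$.

\medskip
\noindent\underline{Example 3 (an outcome proxy that affects later treatment)}:
Let $J=2$, and let $U,\delta,\varepsilon_0,\varepsilon_1$ be independent and
uniform on $\{-1,1\}$. Set $S_0=S_1=U$, $Z(0)=U+\delta$ and
$W(j)=U+\varepsilon_j$, and let every potential outcome equal $U$. Let $A(0)$
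be an independent Bernoulli$(1/2)$ variable, and let
\[
\Pr\{A(1)=1\mid A(0),U,\delta,\varepsilon_0,\varepsilon_1\}
=(4+U+2\delta\varepsilon_0)/8.
\]
Then (\ref{ind}) holds with $W(j)$ in place of $\ov W(j)$. Condition
(\ref{comp}) holds because the events $Z(0)=\pm2$ have positive probability
under each $P_j$ and force $U=\pm1$. The functions $H_j=W(j)$ solve
(\ref{bridge}), since $Y-H_1=-\varepsilon_1$ and
$H_1-H_0=\varepsilon_1-\varepsilon_0$. The proof above therefore applies, and
gives $\beta(\ov a)=E\{W(0)\}=0$. However,
\[
E\{H_1-H_0\mid U,Z(0),\ov A=\ov a\}=-\frac{2\delta}{4+U}
\neq0=E\{H_1-H_0\mid U,\ov A=\ov a\},
\]
so $Z(0)$ cannot be removed from the conditioning as in the original proof.

\end{document}
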